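\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stein's Method of Moments under Unknown Dependence}
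\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments estimates the parameter of the marginal distribution of a stationary process, but its efficiency theory has been confined to independent observations. We determine the best possible performance when nothing is known about the dependence except an upper bound $(a_k)$ on the strong mixing coefficients. If $\sum_k a_k<\infty$, we identify the exact local asymptotic minimax risk over all estimators, and attain it with a two-step Stein estimator that uses neither the normalising constant nor the distribution function. The observations may be multivariate, and no Markov property or non-degeneracy of long-run covariances is needed. For every bound $(a_k)$, summable or not, we also find the local minimax rate and attain it with a Stein estimator. This rate is $n^{-1/2}$ if and only if $\sum_k a_k<\infty$. The efficiency bound is computed in closed form in two examples, which show that the gain over the existing two-step Stein estimator can be arbitrarily large.
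\end{abstract}

\section{Introduction}

Many data sets come with a credible parametric model for a single observation, but with no credible model for the dependence between observations. The usual remedy is to estimate the parameter as though the sample were independent and identically distributed (i.i.d.). This typically preserves consistency but not efficiency, and leaves open how well the parameter can be estimated.

Ebner, Fischer, Gaunt, Picker and Swan \cite{ebner} introduced \emph{Stein's method of moments} (SMOM) for this setting. Their estimators solve empirical Stein identities, and are consistent for stationary ergodic data and asymptotically normal under a projective condition \cite[Theorems 3.2 and 3.4]{ebner}. Their efficiency theorem \cite[Theorem 3.10]{ebner} concerns univariate i.i.d.\ data: a two-step estimator, whose test functions are built from the distribution function, attains the Cram\'er--Rao bound. Under dependence, this estimator has the sandwich covariance of pseudo-maximum likelihood \cite[Remark 3.11]{ebner}, and no optimality is claimed. Other work on the efficiency of estimators based on Stein operators \cite{kume,liu,nagai1,nagai2} also deals with independent samples.

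For dependent data, optimality \emph{within} classes of moment estimators is well understood \cite{hansen82,hansen85}, and infinitely many moment conditions can be combined through a regularised long-run covariance \cite{ccfg,cf}. Bounds for general estimators are harder to obtain. The closest result to ours is that of Kessler, Schick and Wefelmeyer \cite{ksw}, who found an attainable bound for regular estimators when the data form a \emph{Markov chain} with a parametric invariant law; see also \cite{ppsw}. Very recently, Sueishi \cite{sueishi} proved convolution and minimax theorems without a Markov assumption, for models defined by \emph{finitely many} moment restrictions with a non-singular long-run covariance. That lower bound does not transfer to our problem, since its alternatives need not have marginals in the parametric family. They are moreover built from blocks longer than the sample, whereas we require all alternatives to obey one fixed mixing bound.

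In this paper, we treat general strongly mixing processes with a parametric marginal. Suppose that the mixing coefficients are bounded by a given sequence $(a_k)$. Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is that for every summable $(a_k)$ a two-step Stein estimator is locally asymptotically minimax among all estimators, with the exact constant. Its covariance reduces to the inverse Fisher information for i.i.d.\ data, so the efficiency theorem of \cite{ebner} is extended to dependent and multivariate observations. Theorem \ref{thm:rate} shows that summability cannot be weakened: it gives the local minimax rate for every $(a_k)$, and this rate is slower than $n^{-1/2}$ whenever $\sum_k a_k=\infty$.

The form of our estimator is adapted from the regularised moment estimators of \cite{ccfg}. The main difficulty lies in the lower bounds. We have to perturb an arbitrary mixing process so that its marginal moves \emph{exactly} along the family and its mixing coefficients stay below $(a_k)$, although the long-run covariance operator may not be invertible. We produce most of the required change by tilting independent blocks of the process. The rest is produced, at a negligible cost in information, by overwriting the process with rare constant runs whose lengths are allocated by a minimax argument. Replacing the true law by a simpler neighbour is an idea used for i.i.d.\ data in \cite{chamberlain}, and the link between constant runs and quantile norms is inspired by \cite{dmr}.

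\emph{Notation.} We write $\nu(g)=\int g\,d\nu$, $g\nu$ for the measure with $\nu$-density $g$, and $\overline{g(X)}=n^{-1}\sum_{i=1}^n g(X_i)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, total variation distance by $\dtv$, and the identity matrix by $\Id$. Symmetric matrices are compared in the positive semi-definite order. Constants $C$ do not depend on $n$ and may change from line to line.

\section{Elements of Stein's Method and of Strong Mixing}

Let $\X\subset\R^d$ be open and connected, let $\Theta\subset\R^p$ be open and convex, and let $\PP_\theta$, $\theta\in\Theta$, have density $p_\theta$ on $\X$. For a weight $\tau_\theta$, we use the density approach Stein operator
\[
\A_\theta f=\frac{\dv(\tau_\theta p_\theta f)}{p_\theta}=\tau_\theta\dv f+\frac{\nabla(\tau_\theta p_\theta)^\top}{p_\theta}f,\qquad f\in C_c^1(\X;\R^d).
\]
It does not involve the normalising constant, it satisfies $\PP_\theta(\A_\theta f)=0$, and for $d=1$ it is the operator of \cite{ebner}. We fix $\theta_0\in\Theta$, put $\mu=\PP_{\theta_0}$, and assume the following throughout.

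\begin{Assumption}\label{ass}\leavevmode
\begin{description}
\item[(a)] The map $\theta\mapsto\PP_\theta$ is injective and is differentiable in quadratic mean at $\theta_0$, that is, $\sqrt{p_{\theta_0+v}/p_{\theta_0}}=1+v^\top s/2+o(\|v\|)$ in $L^2(\mu)$. The Fisher information $I_{\mathrm{ML}}=\mu(ss^\top)$ is invertible.
\item[(b)] The functions $p_\theta$ and $\tau_\theta$ are positive and $C^1$ on $\X$. The coefficients $\tau_\theta$ and $\nabla(\tau_\theta p_\theta)/p_\theta$, together with their first two derivatives in $\theta$, are continuous on $\Theta\times\X$.
\end{description}
\end{Assumption}

Part (a) implies that $\mu(s)=0$ and that $\theta\mapsto p_\theta$ is differentiable in $L^1$ at $\theta_0$, with derivative $sp_{\theta_0}$. No tail or boundary condition is imposed.

We fix test functions $f_1,f_2,\ldots\in C_c^1(\X;\R^d)$ with two properties. First, every $f\in C_c^1(\X;\R^d)$ is a $C^1$-limit of finite linear combinations of the $f_j$ that are supported in a common compact subset of $\X$. Second, for every compact $\Theta'\subset\Theta$,
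\begin{equation}\label{scale}
\sum_{j\ge1}\ \max_{i=0,1,2}\ \sup_{\theta\in\Theta',\,x\in\X}\|\partial_\theta^i\A_\theta f_j(x)\|<\infty .
\end{equation}
For example, take a smooth bump function with non-zero integral, and multiply its dyadic dilates with rational centres and support in $\X$ by the coordinate vectors. The first property follows by taking Riemann sums of mollifications, and \eqref{scale} is obtained by multiplying each function by a small enough constant. Write
\[
\phi^K_\theta=(\A_\theta f_1,\ldots,\A_\theta f_K)^\top,\qquad G_K=\mu\big(\partial_\theta\phi_\theta^K|_{\theta=\theta_0}\big)\in\R^{K\times p}.
\]

\begin{Lemma}\label{lem:complete}
\begin{itemize}
\item[(i)] $\mu(\A_\theta f_j)=0$ for all $j$ if and only if $\theta=\theta_0$.
\item[(ii)] Every bounded $g$ with $\mu(g)=0$ is the $L^2(\mu)$-limit of a uniformly bounded sequence in the linear span of the $\A_{\theta_0}f_j$.
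\item[(iii)] $G_K=-\mu(\phi^K_{\theta_0}s^\top)$, and $G_K$ has rank $p$ for large $K$.
\end{itemize}
\end{Lemma}

All proofs are given in Appendix \ref{app}. For the law $Q$ of a strictly stationary process $(X_i)_{i\in\Z}$, the strong mixing coefficients are
\[
\alpha_Q(k)=\sup\{|Q(A\cap B)-Q(A)Q(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\},\qquad k\ge1.
\]
The supremum is unchanged if indicators are replaced by $[0,1]$-valued variables. In particular, applying a Markov kernel independently to each coordinate does not increase $\alpha_Q$. Rio's inequality \cite[Theorem 1.1]{rio} implies that, for square-integrable $\xi,\xi'$ measurable with respect to the two $\sigma$-fields above,
\begin{equation}\label{rio}
|\Cov(\xi,\xi')|\le4\int_0^{\alpha_Q(k)}\xi^*(t)\,\xi'^*(t)\,dt\le4\alpha_Q(k)\|\xi\|_\infty\|\xi'\|_\infty,
\end{equation}
where $\xi^*(t)=\inf\{x\ge0:\Pr(\|\xi\|>x)\le t\}$. For a function $g$ on $\X$, we compute $g^*$ under $\mu$.

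An \emph{envelope} is a positive non-increasing sequence $a=(a_k)_{k\ge1}$ tending to zero. Our model $\M(a)$ consists of all stationary laws $Q$ with $\alpha_Q(k)\le a_k$ for all $k$, whose marginal is $\PP_\theta$ for some $\theta=\theta(Q)\in\Theta$. We fix $P\in\M(a)$ with $\theta(P)=\theta_0$, and define its neighbourhoods
\[
\U_m=\{Q\in\M(a):\|\theta(Q)-\theta_0\|\le1/m,\ \dtv(Q^{(m)},P^{(m)})\le1/m\},
\]
where $Q^{(m)}$ is the law of $(X_1,\ldots,X_m)$. We call $P$ \emph{interior} if $\sup_k\alpha_P(k)/a_k<1$. Every strongly mixing $P$ with marginal $\mu$ is interior for some envelope, such as $a_k=2\alpha_P(k)+2^{-k}$.

\section{Stein's Method of Moments under Strong Mixing}

\subsection{Definition and properties}

Let $K_n\to\infty$ at an arbitrary speed, and abbreviate $\phi_\theta=\phi_\theta^{K_n}$. Our first-step estimator is a measurable choice of
\[
\tilde\theta_n\in\argmin_{\theta\in\Theta_0}\big\|\overline{\phi_\theta(X)}\big\|.
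\]
If $\A_\theta$ is affine in $\theta$, we extend it affinely and take $\Theta_0=\R^p$, so that $\tilde\theta_n$ is an explicit least squares solution. After reparametrisation, this covers exponential families and the Cauchy, Student and Lomax families of \cite{ebner}. Otherwise, $\Theta_0\subset\Theta$ is a compact convex set with $\theta_0$ in its interior. For $n\ge1/a_1$, put
\begin{equation}\label{rate}
D_n=\max\{k\ge1:k\le na_k\},\qquad r_n=\bigg(\frac1n\sum_{k=1}^{D_n}a_k\bigg)^{1/2}.
\end{equation}

\begin{Theorem}\label{thm:rate}
Let $a$ be any envelope.
\begin{itemize}
\item[(i)] For all large $m$, $\ \lim_{x\to\infty}\limsup_{n\to\infty}\sup_{Q\in\U_m}Q(\|\tilde\theta_n-\theta(Q)\|>xr_n)=0$.
\item[(ii)] If $P$ is interior, then for every $m$ there is $c>0$ such that all estimators $T_n=T_n(X_1,\ldots,X_n)$ satisfy
\[
\liminf_{n\to\infty}\sup_{Q\in\U_m}Q(\|T_n-\theta(Q)\|\ge cr_n)\ge1/4 .
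\]
\end{itemize}
\end{Theorem}

Thus $r_n$ is the local minimax rate, and $\tilde\theta_n$ attains it without knowledge of $a$. Since $D_n\to\infty$, we have $r_n\asymp n^{-1/2}$ exactly when $\sum_ka_k<\infty$. For $a_k=1/k$ the rate is $\sqrt{\log n/n}$. For $a_k=k^{-\gamma}$, $0<\gamma<1$, it is $n^{-\gamma/(1+\gamma)}$, an exponent that also occurs in empirical process bounds under slow mixing \cite{deb}.

\subsection{Optimal functions}

In this subsection, $\sum_ka_k<\infty$. By \eqref{rio}, the long-run covariance
\[
\langle g,h\rangle_P=\sum_{k\in\Z}\Cov_P(g(X_0),h(X_k))
\]
is a semi-inner product on bounded measurable functions. We write $\sigma_P^2(g)=\langle g,g\rangle_P$, and $\Sigma_P(h)$ for the Gram matrix of a vector-valued $h$.

\begin{Lemma}\label{lem:V}
There is a positive semi-definite matrix $V=V(P)$ such that
\begin{equation}\label{defV}
v^\top Vv=\inf\{\sigma_P^2(g):g\text{ bounded},\ \mu(gs)=v\},\qquad v\in\R^p.
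\end{equation}
If $\Gamma\in\R^{K\times p}$ and $\Gamma^\top G_K=\Id$, then $\Gamma^\top\Sigma_P(\phi^K_{\theta_0})\Gamma\ge V$. For every $\eta>0$, there are such $K$ and $\Gamma$ with $\Gamma^\top\Sigma_P(\phi^K_{\theta_0})\Gamma\le V+\eta\Id$.
\end{Lemma}

In other words, $V$ is the infimum of the covariance matrices in \cite[Theorem 3.4]{ebner} over test functions in the span of the $f_j$. It may be singular, and need not be attained by any fixed test functions. We therefore let the data choose them. With $l=\lceil n^{1/4}\rceil$, put
\[
\hat G=\overline{\partial_\theta\phi_\theta(X)}\big|_{\theta=\tilde\theta_n},\qquad
\hat\Psi=\frac1{l(n-l+1)}\sum_{i=0}^{n-l}\bigg(\sum_{k=1}^l\phi_{\tilde\theta_n}(X_{i+k})\bigg)\bigg(\sum_{k=1}^l\phi_{\tilde\theta_n}(X_{i+k})\bigg)^{\!\top}.
\]
For $\lambda_n>0$, let $\hat H=(\hat\Psi+\lambda_n\Id)^{-1}\hat G$, and define
\begin{equation}\label{est}
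\hat V_n=(\hat G^\top\hat H)^{-1},\qquad \hat\theta_n=\tilde\theta_n-\hat V_n\hat H^\top\overline{\phi_{\tilde\theta_n}(X)},
\end{equation}
with $\hat V_n=0$ if the inverse does not exist. This is one Newton step for the empirical Stein identities $\overline{\A_\theta\hat f_i(X)}=0$, $1\le i\le p$, with test functions $\hat f_i=\sum_j\hat H_{ji}f_j$. If $\A_\theta$ is affine in $\theta$, it is their exact solution. We require
\begin{equation}\label{tuning}
\lambda_n\to0,\quad \delta_n/\lambda_n^3\to0,\qquad\text{where}\quad \delta_n=n^{-1/8}+\varrho(n^{1/4}),\quad\varrho(x)=\sum_{k\ge1}\min(k/x,1)\,a_k .
\end{equation}
Since $\delta_n\to0$, this is always possible. The single choice $\lambda_n=1/\log n$ works for all envelopes with $a_k=O(k^{-\gamma})$ for some $\gamma>1$.

A \emph{loss} is a bounded continuous function $\cL:\R^p\to[0,\infty)$ whose sublevel sets are convex and symmetric about zero. The next two theorems form our main result.

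\begin{Theorem}\label{thm:upper}
Suppose that $\sum_ka_k<\infty$ and that \eqref{tuning} holds. Then, under $P$,
\[
\sqrt n(\hat\theta_n-\theta_0)\to_DN(0,V)\qquad\text{and}\qquad\hat V_n\to V\ \text{in probability}.
\]
Moreover, for every loss $\cL$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{Q\in\U_m}\E_Q\,\cL\big(\sqrt n(\hat\theta_n-\theta(Q))\big)\le\int\cL\,dN(0,V).
\]
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Suppose that $\sum_ka_k<\infty$ and that $P$ is interior. Then, for every $m$, every loss $\cL$ and all estimators $T_n$,
\[
\liminf_{n\to\infty}\sup_{Q\in\U_m}\E_Q\,\cL\big(\sqrt n(T_n-\theta(Q))\big)\ge\int\cL\,dN(0,V).
\]
\end{Theorem}

\begin{Remark}\label{rem:W}
If $P$ is i.i.d., then $V=I_{\mathrm{ML}}^{-1}$. Hence $\hat\theta_n$ has the limit law of \cite[Theorem 3.10]{ebner}, with Assumption \ref{ass} in place of the domination and boundary conditions there, and ignorance of the independence costs nothing. Under dependence, the two-step estimator of \cite{ebner} has covariance
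\[
W=I_{\mathrm{ML}}^{-1}\Sigma_P(s)I_{\mathrm{ML}}^{-1}.
\]
If $\sum_k\int_0^{\alpha_P(k)}(s^*)^2<\infty$, then by \eqref{rio} the truncations of $s$ converge to $s$ in the seminorm $\sigma_P$, and \eqref{defV} gives $V\le W$.
\end{Remark}

\section{Applications}

Both processes below are finitely dependent, so they are interior for a summable envelope. Also $\sigma_P$ is continuous on $L^2(\mu)$, so the infimum in \eqref{defV} may be taken over any dense subspace of $L^2(\mu)$.

\subsection{Cauchy moving averages}

The non-i.i.d.\ example in the supplement of \cite{ebner} is $X_i=(q+1)^{-1}\sum_{j=0}^q\xi_{i-j}$, where the $\xi_i$ are i.i.d.\ Cauchy with unknown location and scale. Take $\theta_0=(0,1)$, and put $\rho_k=1-|k|/(q+1)$ and $\Delta(t)=\sum_{|k|\le q}\rho_ke^{2\rho_kt}$. Then
\begin{equation}\label{cauchy}
V=\bigg(\int_0^\infty\frac{dt}{\Delta(t)}\bigg)^{-1}\Id,\qquad
W=\bigg(\int_0^\infty4e^{-4t}\Delta(t)\,dt\bigg)\Id=\sum_{|k|\le q}\frac{2\rho_k}{2-\rho_k}\,\Id .
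\end{equation}
To see this, let $\chi_t(x)=e^{t(1+\mathrm ix)}$. For $t,t'\ge0$ and $|k|\le q$, the Cauchy characteristic function gives
\[
\E[\chi_t(X_0)\chi_{t'}(X_k)]=1,\qquad \E[\chi_t(X_0)\bar\chi_{t'}(X_k)]=e^{2\rho_k\min(t,t')}.
\]
The centred real trigonometric polynomials are the functions $g_w=\mathrm{Re}\int_0^\infty\bar w(t)\,d\chi_t$, where $w$ is a complex step function with bounded support. The last display yields $\sigma_P^2(g_w)=\int|w|^2\Delta$. Differentiating $\PP_\theta(\chi_t)=e^{t(1+\mathrm i\theta_1-\theta_2)}$ yields $\mu(g_ws)=(\mathrm{Im}\int w,-\mathrm{Re}\int w)^\top$. By the Cauchy--Schwarz inequality, the infimum in \eqref{defV} corresponds to $w\propto1/\Delta$, which gives $V$. The function $v^\top I_{\mathrm{ML}}^{-1}s$ is the minimiser for $q=0$. It therefore corresponds to $|w(t)|=2\|v\|e^{-2t}$, which gives $W$.

For $q\ge1$, $\Delta$ is not proportional to $e^{2t}$, so the estimator of \cite{ebner} is strictly inefficient. For the value $q=5$ simulated there, the two constants in \eqref{cauchy} are approximately $8.85$ and $9.35$.

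\subsection{Gaussian copulas}

Let $d=p=1$ and $X_i=F^{-1}(\Phi(\xi_i))$, where $F$ and $\Phi$ are the distribution functions of $\mu$ and $N(0,1)$, and $(\xi_i)$ is a stationary $1$-dependent standard Gaussian sequence with lag-one correlation $\rho\in(-1/2,1/2]$. Expand $s(X_0)=\sum_{j\ge1}s_jH_j(\xi_0)$ in orthonormal Hermite polynomials. These are orthogonal for the long-run covariance, with long-run variances $1+2\rho^j$. Hence
\[
V=\bigg(\sum_{j\ge1}\frac{s_j^2}{1+2\rho^j}\bigg)^{-1},\qquad W=I_{\mathrm{ML}}^{-2}\sum_{j\ge1}(1+2\rho^j)s_j^2 .
\]
For the exponential distribution, $s(X_0)$ is a strictly monotone non-linear function of $\xi_0$, so $s_1\ne0$ and $s_j\neq0$ for some $j\ge2$. As $\rho\downarrow-1/2$, we have $V\to0$ while $W$ stays bounded away from zero. The ratio $W/V$ is therefore unbounded, even for $1$-dependent exponential observations.

\section{Discussion}

For every mixing envelope, Stein estimators attain the optimal rate, and for every summable envelope they attain the optimal constant. Our lower bounds are taken over the same neighbourhoods as the upper bounds. Unlike the bounds of \cite{ksw,sueishi}, they do not use alternatives contiguous to $P$ itself, so they do not contain the convolution-type results of those papers. We have not determined a sharp constant for non-summable envelopes, nor treated ergodic processes that fail to be strongly mixing. The results are asymptotic, and the finite-sample choice of $\lambda_n$, $K_n$ and $l$ remains to be studied.

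\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:complete}}

(i) Suppose that $\mu(\A_\theta f_j)=0$ for all $j$. By approximation, the same holds for $f=F/(\tau_\theta p_\theta)$ with $F\in C_c^\infty(\X;\R^d)$. Thus $\int(p_{\theta_0}/p_\theta)\dv F\,dx=0$ for all such $F$. Since $\X$ is connected, the ratio is constant, and $\theta=\theta_0$. The converse is the Stein identity.

(ii) Approximate $g$ in $L^2(\mu)$ by uniformly bounded $g_k\in C_c(\X)$. Mollifying $g_kp_{\theta_0}$ gives $\varphi_k\in C_c^\infty(\X)$ with $\|\varphi_k/p_{\theta_0}-g_k\|_\infty\to0$. Then $\int\varphi_k\,dx\to0$, and after subtracting vanishing multiples of a fixed bump function we may assume $\int\varphi_k\,dx=0$. On a connected open set, every smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field \cite[Theorem 17.30]{lee}. So $\varphi_k=\dv F_k$, and $\varphi_k/p_{\theta_0}=\A_{\theta_0}(F_k/(\tau_{\theta_0}p_{\theta_0}))$. This is a uniform limit of combinations of the $\A_{\theta_0}f_j$.

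(iii) Differentiate $\PP_\theta(\phi_\theta^K)=0$ at $\theta_0$, using \eqref{scale} and $L^1$-differentiability. If $G_Kv=0$ for all $K$, then $v^\top s=0$ by (ii), so $v=0$. The kernels of the $G_K$ decrease with $K$, and are therefore eventually trivial. \qed

\subsection{Auxiliary results for the lower bounds}\label{sec:mask}

\begin{Lemma}\label{lem:dqm}
Let $0<t_n\to0$, $v\in\R^p$ and $\vartheta_n=\theta_0+t_nv$. There are sets $E_n$ with $\mu(E_n^c)+\PP_{\vartheta_n}(E_n^c)=o(t_n^2)$, and constants $\beta_n=o(t_n^2)$, such that $e_n=(p_{\vartheta_n}/p_{\theta_0}-1)1_{E_n}+\beta_n$ satisfies
\[
\mu(e_n)=0,\quad\|e_n\|_\infty\to0,\quad e_n/t_n\to v^\top s\text{ in }L^2(\mu),\quad\dtv\big((1+e_n)\mu,\PP_{\vartheta_n}\big)=o(t_n^2).
\]
\end{Lemma}

\begin{proof}
Write $\sqrt{p_{\vartheta_n}/p_{\theta_0}}=1+t_nd_n/2$, so that $d_n\to v^\top s$ in $L^2(\mu)$. Put $E_n=\{t_n|d_n|\le\eta_n\}$. By uniform integrability, we can let $\eta_n\to0$ so slowly that $\eta_n^{-2}\mu(d_n^21_{E_n^c})\to0$. On $E_n^c$ we have $1+p_{\vartheta_n}/p_{\theta_0}\le Ct_n^2d_n^2/\eta_n^2$, and on $E_n$ we have $p_{\vartheta_n}/p_{\theta_0}-1=t_nd_n(1+O(\eta_n))$. The claims follow with $\beta_n=\PP_{\vartheta_n}(E_n^c)-\mu(E_n^c)$.
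\end{proof}

Let $Y$ be a stationary process. Independently, let $(L_j,Z_j)_{j\in\Z}$ be i.i.d.\ \emph{marks}, with lengths $L_j\in\{0,1,\ldots\}$ of finite mean and letters $Z_j\in\X$. Mark $j$ \emph{covers} site $i$ if $j\le i<j+L_j$. The \emph{masked process} is $X_i=Z_j$, where $j$ is the largest index covering $i$, and $X_i=Y_i$ if $i$ is not covered. Site $0$ shows the letter of a mark of length $\ell$ with probability
\begin{equation}\label{pil}
\pi_\ell=\Pr(L_0=\ell)\sum_{k=0}^{\ell-1}\prod_{j=0}^{k-1}\Pr(L_0\le j).
\end{equation}
Put $\pi=\sum_{\ell\ge1}\pi_\ell$.

\begin{Lemma}\label{lem:mask}
The masked process is stationary with marginal $(1-\pi)\mathrm{Law}(Y_0)+\sum_\ell\pi_\ell\,\mathrm{Law}(Z_0\mid L_0=\ell)$, and $\alpha_X(k)\le\alpha_Y(k)+\E(L_0-k)_+$.
\end{Lemma}

\begin{proof}
Only the last claim needs an argument. Let $A\in\sigma(X_i,i\le0)$ and $B\in\sigma(X_i,i\ge k)$, and let $B'$ be the event $B$ evaluated after erasing all marks $j\le0$. Then
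\[
|\Cov(1_A,1_B-1_{B'})|\le\Pr(B\triangle B')\le\sum_{j\le0}\Pr(L_j>k-j)=\E(L_0-k)_+ .
\]
Given $Y$, the events $A$ and $B'$ are independent, and their conditional probabilities depend only on $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$ respectively. Hence $|\Cov(1_A,1_{B'})|\le\alpha_Y(k)$.
\end{proof}

Suppose that $P$ is interior, fix $m$, and let $\epsilon>0$ be so small that
\begin{equation}\label{eps}
\epsilon\le1/(5m^2),\qquad\alpha_P(k)+2\epsilon a_k/a_1\le a_k\quad\text{for all }k .
\end{equation}
The \emph{standard mask} has $\Pr(L_0=\ell)=q_\ell:=\epsilon(a_\ell-a_{\ell+1})/(\ell a_1)$ for $\ell\ge1$. Lengths with $q_\ell=0$ are omitted below. We have $\E L_0=\epsilon$, so the products in \eqref{pil} are at least $1-\epsilon$, and $\ell q_\ell/2\le\pi_\ell\le\ell q_\ell$. With $\omega_\ell=\pi_\ell/\pi$ and $\bar\omega_k=\sum_{\ell\ge k}\omega_\ell$, it follows that
\begin{equation}\label{std}
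\E(L_0-k)_+\le\frac{\epsilon a_k}{a_1},\qquad\frac\epsilon2\le\pi\le\epsilon,\qquad\frac{a_k}{2a_1}\le\bar\omega_k\le\frac{2a_k}{a_1}.
\end{equation}

It remains to choose the letters. Let $\mathcal C$ be the set of sequences $(c_\ell)$ of non-negative functions with $\sum_\ell c_\ell\le1$ and $\mu(c_\ell)=\omega_\ell$. Then $\sum_\ell c_\ell=1$ almost everywhere, and $\mathcal C$ describes the couplings of $X\sim\mu$ and $\Lambda\sim\omega$ through $c_\ell(x)=\Pr(\Lambda=\ell\mid X=x)$. Given $(c_\ell)\in\mathcal C$, an integer $D\ge1$ and a centred $u\in L^2(\mu)$, put
\[
b_D=\sum_\ell(\ell\wedge D)c_\ell\ge1,\qquad\nu_\ell=\frac{\omega_\ell+c_\ell}{2\omega_\ell}\,\mu,\qquad
\cS_\ell u=\frac{2(\ell\wedge D)}{\pi}\cdot\frac{c_\ell u/b_D-\mu(c_\ell u/b_D)}{\omega_\ell+c_\ell},
\]
and $\cS_0u=0$. The letters will have laws $(1+\cS_\ell u)\nu_\ell$. Marks of length zero carry a fixed dummy letter.

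\begin{Lemma}\label{lem:letters}
We have $\nu_\ell(\cS_\ell u)=0$ and $\sum_\ell\pi_\ell(1+\cS_\ell u)\nu_\ell=(\pi+u)\mu$. Moreover,
\[
\sup_\ell\|\cS_\ell u\|_\infty\le\frac{4D}\epsilon\|u/b_D\|_\infty,\qquad\sum_\ell q_\ell\,\nu_\ell\big((\cS_\ell u)^2\big)\le\frac{16}\epsilon\,\mu(u^2/b_D).
\]
\end{Lemma}

\begin{proof}
Let $g=u/b_D$. We have $\sum_\ell\pi_\ell\nu_\ell=\pi\mu$ and $\pi_\ell(\cS_\ell u)\nu_\ell=(\ell\wedge D)(c_\ell g-\mu(c_\ell g))\mu$, which give the two identities. The first inequality follows from $|c_\ell g-\mu(c_\ell g)|\le(c_\ell+\omega_\ell)\|g\|_\infty$. Two applications of the Cauchy--Schwarz inequality give
\[
\mu\bigg(\frac{(c_\ell g-\mu(c_\ell g))^2}{c_\ell+\omega_\ell}\bigg)\le\mu(c_\ell g^2)+\frac{\mu(c_\ell g)^2}{\omega_\ell}\le2\mu(c_\ell g^2).
\]
Since $q_\ell\le2\pi\omega_\ell/\ell$, we get $q_\ell\nu_\ell((\cS_\ell u)^2)\le(8/\pi)(\ell\wedge D)\mu(c_\ell g^2)$. Now sum over $\ell$.
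\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Write $D=D_n$. Definition \eqref{rate} gives
\begin{equation}\label{Dfacts}
D/n\le a_D\to0,\qquad a_{D+1}\le2D/n\le2r_n,\qquad r_n^2\le a_1D/n .
\end{equation}

\emph{Part (i).} We first show that, for bounded $g$ and $Q\in\M(a)$,
\begin{equation}\label{L1}
\E_Q\big|\overline{g(X)}-\PP_{\theta(Q)}(g)\big|\le C\|g\|_\infty r_n .
\end{equation}
Let $\|g\|_\infty=1$. Split $\{1,\ldots,n\}$ into consecutive blocks of lengths $n_j=D+1$, the last possibly shorter. Let $U_j$ be the centred block sums, and $\mathcal F_j$ the past up to the end of block $j$ (trivial for $j\le0$). By \eqref{rio},
\[
\E|\E[U_j\mid\mathcal F_{j-2}]|\le4n_ja_{D+1},\qquad \E U_j^2\le n_j\Big(1+8\sum_{k\le D}a_k\Big).
\]
The variables $U_j-\E[U_j\mid\mathcal F_{j-2}]$ are orthogonal along even $j$ and along odd $j$. Together with \eqref{Dfacts}, this proves \eqref{L1}.

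Next, there is $c_0>0$ such that, for large $K$ and for $\vartheta$ near $\theta_0$,
\begin{equation}\label{ident}
\|\PP_\vartheta(\phi^K_\theta)\|\ge c_0\|\theta-\vartheta\|\qquad\text{for all }\theta\in\Theta_0 .
\end{equation}
Otherwise there are $\vartheta_K\to\theta_0$ and $\theta_K\ne\vartheta_K$ with $\|\PP_{\vartheta_K}(\phi^K_{\theta_K})\|=o(\|\theta_K-\vartheta_K\|)$. If $\Theta_0$ is compact, Lemma \ref{lem:complete}(i) forces $\theta_K\to\theta_0$. A Taylor expansion about $\vartheta_K$, which is exact in the affine case, then shows that any limit point of $(\theta_K-\vartheta_K)/\|\theta_K-\vartheta_K\|$ lies in the kernel of every $G_K$. This contradicts Lemma \ref{lem:complete}(iii).

Now let $Q\in\U_m$ with $m$ large, and $\vartheta=\theta(Q)$. By \eqref{scale} and \eqref{L1}, the derivative of $\theta\mapsto\overline{\phi_\theta(X)}-\PP_\vartheta(\phi_\theta)$ tends to zero in probability at each $\theta$. It is uniformly Lipschitz, and constant in the affine case, so the convergence is uniform on $\Theta_0$. By \eqref{ident} and the definition of $\tilde\theta_n$,
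\[
c_0\|\tilde\theta_n-\vartheta\|\le2\big\|\overline{\phi_\vartheta(X)}\big\|+o_{\mathrm p}(1)\|\tilde\theta_n-\vartheta\|,
\]
uniformly in $Q$. Finally, $\E_Q\|\overline{\phi_\vartheta(X)}\|\le Cr_n$ by \eqref{scale} and \eqref{L1}.

\emph{Part (ii).} Apply Lemma \ref{lem:dqm} with a unit vector $v$ and $t_n=2cr_n$, where $c$ is chosen below. Put $u=e_n$, so that $0<\|u\|_2\le Ccr_n$ for large $n$, with $C$ independent of $c$.

Let $\psi=(1+u^2/\|u\|_2^2)/2$, so that $\mu(\psi)=1$. Take $X\sim\mu$ and an independent uniform variable $U$. The distribution function $F$ of $U/\psi(X)$ is continuous and satisfies $F(t)\le t$. Hence $\Lambda=\#\{k:F(U/\psi(X))\le\bar\omega_k\}$ has law $\omega$, and $\Pr(\Lambda\ge k\mid X)\ge\min(1,\psi(X)\bar\omega_k)$. For this coupling, $b_D(X)=\sum_{k\le D}\Pr(\Lambda\ge k\mid X)$, so \eqref{std} and \eqref{Dfacts} give
\[
b_D\ge\frac{nr_n^2}{4a_1}\qquad\text{and}\qquad b_D\ge\min\bigg(D,\frac{D^2u^2}{4a_1n\|u\|_2^2}\bigg).
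\]
Where the minimum is not $D$, take the geometric mean of these two bounds. This yields $D|u|/b_D\le\max(\|u\|_\infty,4a_1\|u\|_2/r_n)$. By Lemma \ref{lem:letters}, for small $c$ and large $n$,
\begin{equation}\label{chi}
\sup_\ell\|\cS_\ell u\|_\infty\le1,\qquad\sum_\ell q_\ell\nu_\ell\big((\cS_\ell u)^2\big)\le Cc^2/n .
\end{equation}

We construct laws $Q_0$ and $Q_1$ in three stages.

First, apply the standard mask to $Y\sim P$, with letter laws $\nu_\ell$ for $Q_0$ and $(1+\cS_\ell u)\nu_\ell$ for $Q_1$. The marginals are $\mu$ and $(1+e_n)\mu$.

Second, replace each value outside $E_n$ by an independent draw from $\mu(\cdot\mid E_n)$. By Lemma \ref{lem:dqm}, the new marginals satisfy $(1-\zeta_n)\mu_0\le\mu$ and $(1-\zeta_n)\mu_1\le\PP_{\vartheta_n}$ for some $0<\zeta_n=o(r_n^2)=o(D/n)$.

Third, apply an independent mask with lengths in $\{0,D\}$ that covers each site with probability $\zeta_n$. Choose its letter laws so that the marginals become exactly $\mu$ and $\PP_{\vartheta_n}$. Its marks have length $D$ with probability $O(\zeta_n/D)=o(1/n)$. It therefore meets $\{1,\ldots,n\}$ with probability $o(1)$, and adds at most $O(\zeta_n)1_{\{k<D\}}\le o(1)a_k$ to the mixing coefficients.

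By Lemma \ref{lem:mask}, \eqref{eps} and \eqref{std}, both laws belong to $\M(a)$ for large $n$. They also belong to $\U_m$, because $\dtv(Q_i^{(m)},P^{(m)})\le m\epsilon+o(1)$. The sum in \eqref{chi} is the $\chi^2$-divergence between the two laws of one standard mark, and standard marks $j\le0$ reach site $1$ with probability at most $\epsilon$. Thus
\[
\dtv(Q_0^{(n)},Q_1^{(n)})\le\tfrac12\big(e^{Cc^2}-1\big)^{1/2}+\epsilon+o(1)\le\tfrac12
\]
for small $c$ and large $n$. The two parameters are $2cr_n$ apart, so the two probabilities $Q_i(\|T_n-\theta(Q_i)\|\ge cr_n)$ sum to at least $1/2$. \qed

\subsection{Proof of Lemma \ref{lem:V}}

The linear map $g\mapsto\mu(gs)$ from bounded functions to $\R^p$ is onto, because $I_{\mathrm{ML}}$ is invertible. The right-hand side of \eqref{defV} is the square of the quotient of $\sigma_P$ by the kernel of this map. A quotient of a Hilbertian seminorm is Hilbertian, so $V$ exists.

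Every bounded vector-valued $\psi$ with $\mu(\psi s^\top)=\Id$ satisfies $\Sigma_P(\psi)\ge V$. By Lemma \ref{lem:complete}(iii), this applies to $\psi=-\Gamma^\top\phi_{\theta_0}^K$.

Conversely, choose centred $\psi_1,\ldots,\psi_p$ that nearly attain \eqref{defV} at the coordinate vectors. Then $\Sigma_P(\psi)-V$ is positive semi-definite with small trace. Approximate $\psi$ as in Lemma \ref{lem:complete}(ii). Along the approximation, $\mu(\psi s^\top)$ converges, and so does $\Sigma_P(\psi)$, by \eqref{rio} and dominated convergence. Multiplication by a matrix close to $\Id$ restores the constraint. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We need a uniform central limit theorem. Its proof is a quantitative form of Bolthausen's version \cite{bolthausen} of Stein's argument.

\begin{Lemma}\label{lem:clt}
Let $(Y_j)$ be stationary and centred, with $|Y_j|\le1$, mixing coefficients bounded by the summable envelope $a$, and long-run variance $\sigma^2$. Let $\varphi$ be the characteristic function of $S=n^{-1/2}\sum_{j=1}^nY_j$. Then, for large $n$, $|\varphi(t)-e^{-\sigma^2t^2/2}|\le C(1+|t|)^3\sqrt{\delta_n}$, where $C$ and the threshold for $n$ depend only on $a$.
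\end{Lemma}

\begin{proof}
Let $q=\lceil\sqrt{n\delta_n}\rceil\ge n^{1/4}$. Since $qa_q\le2\varrho(q)\le2\delta_n$, each of $\sqrt n\,a_q$, $q/\sqrt n$ and $\varrho(q)$ is $O(\sqrt{\delta_n})$. Let $S_j$ be the part of $S$ formed by the indices $i$ with $|i-j|<q$, so that $\E S_j^2\le Cq/n$. In $\varphi'(t)=\mathrm in^{-1/2}\sum_j\E[Y_je^{\mathrm itS}]$, substitute
\[
e^{\mathrm itS}=e^{\mathrm it(S-S_j)}+\mathrm itS_je^{\mathrm itS}+O(t^2S_j^2).
\]
The first term is a product of a past and a future factor of modulus one, so two applications of \eqref{rio} give $|\E[Y_je^{\mathrm it(S-S_j)}]|\le Ca_q$. Therefore
\[
\varphi'(t)=-t\,\E[Re^{\mathrm itS}]+O\big((1+t^2)\sqrt{\delta_n}\big),\qquad R=n^{-1/2}\sum_jY_jS_j .
\]
We have $|\E R-\sigma^2|\le C\varrho(q)$. Further, $|\Cov(Y_jS_j,Y_kS_k)|$ is at most $Cq/n$ if $|j-k|\le2q$, and at most $Cq^2a_{|j-k|-2q}/n$ otherwise. So $\Var R\le Cq^2/n$, and $|\varphi'(t)+\sigma^2t\varphi(t)|\le C(1+t^2)\sqrt{\delta_n}$. Integrating the derivative of $e^{\sigma^2t^2/2}\varphi(t)$ proves the claim.
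\end{proof}

Let $n\to\infty$, possibly along a subsequence, and let $Q_n\in\U_{m_n}$ with $m_n\to\infty$. We work under $Q_n$. Put
\[
\theta_n=\theta(Q_n),\quad G=\PP_{\theta_n}(\partial_\theta\phi_\theta|_{\theta=\theta_n}),\quad\Psi=\Sigma_{Q_n}(\phi_{\theta_n}),\quad H=(\Psi+\lambda_n\Id)^{-1}G .
\]
By \eqref{scale} and Lemma \ref{lem:complete}(iii), $G$ is bounded and eventually has rank $p$. Set $V_n=(G^\top H)^{-1}$ and $B=HV_n$.

\emph{Step 1: the population weights.} We have $B^\top G=\Id$ and $V_n=B^\top\Psi B+\lambda_nB^\top B$. If $\Gamma_n^\top G=\Id$, then
\[
\Gamma_n^\top(\Psi+\lambda_n\Id)\Gamma_n-V_n=(\Gamma_n-B)^\top(\Psi+\lambda_n\Id)(\Gamma_n-B)\ge0 .
\]
Take $K$ and $\Gamma$ from Lemma \ref{lem:V}, pad $\Gamma$ with zeros, and let $\Gamma_n=\Gamma(G^\top\Gamma)^{-1}$. The first $K$ rows of $G$ converge to $G_K$. The leading $K\times K$ block of $\Psi$ converges to $\Sigma_P(\phi_{\theta_0}^K)$, because each autocovariance converges and \eqref{rio} provides domination. As $\eta$ is arbitrary,
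\begin{equation}\label{Vn}
B^\top\Psi B\le V_n\le V+o(1)\Id,\qquad\|B\|=O(\lambda_n^{-1/2}).
\end{equation}

\emph{Step 2: the estimated weights.} Theorem \ref{thm:rate}(i) gives $\tilde\theta_n-\theta_n=O_{\mathrm p}(n^{-1/2})$. By \eqref{scale} and \eqref{L1}, $\|\hat G-G\|$ and $\|\overline{\phi_{\theta_n}(X)}\|$ are of the same order.

Replacing $\tilde\theta_n$ by $\theta_n$ changes $\hat\Psi$ by $O_{\mathrm p}(l/\sqrt n)$. After this replacement, let $\beta_j=\|\A_{\theta_n}f_j\|_\infty$. Entry $(j,k)$ of $\hat\Psi$ is an average of variables bounded by $l\beta_j\beta_k$, each depending on $l$ consecutive observations. By \eqref{rio}, its standard deviation is at most $C\beta_j\beta_k(l^3/n)^{1/2}$, and its bias is at most $C\beta_j\beta_k\varrho(l)$. Summing over $j$ and $k$ gives $\|\hat\Psi-\Psi\|=O_{\mathrm p}(\delta_n)$.

Both matrices are positive semi-definite, so the resolvent identity gives $\|\hat H-H\|=O_{\mathrm p}(\delta_n/\lambda_n^2)$. Since $V_n$ is bounded and $\|H\|=O(1/\lambda_n)$, it follows that $\hat G^\top\hat H$ is invertible with probability tending to one, and that
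\[
\|\hat V_n-V_n\|=O_{\mathrm p}(\delta_n/\lambda_n^2),\qquad\|\hat H\hat V_n-B\|=O_{\mathrm p}(\delta_n/\lambda_n^3)=o_{\mathrm p}(1).
\]

\emph{Step 3: the limit law.} Taylor's formula gives $\overline{\phi_{\tilde\theta_n}(X)}=\overline{\phi_{\theta_n}(X)}+\hat G(\tilde\theta_n-\theta_n)+O_{\mathrm p}(1/n)$. Inserting this into \eqref{est} and using Steps 1 and 2,
\[
\sqrt n(\hat\theta_n-\theta_n)=-\sqrt n\,B^\top\overline{\phi_{\theta_n}(X)}+o_{\mathrm p}(1).
\]
For fixed $v$, the function $v^\top B^\top\phi_{\theta_n}$ is bounded by $C\lambda_n^{-1/2}$. By Lemma \ref{lem:clt} with $t=C\lambda_n^{-1/2}$ and \eqref{tuning}, the characteristic function of the left-hand side at $v$ is $\exp(-v^\top B^\top\Psi Bv/2)+o(1)$.

By \eqref{Vn}, every subsequence therefore has a further subsequence along which the limit is $N(0,V')$ with $V'\le V$. Anderson's lemma \cite[Lemma 8.5]{vdv} gives $\int\cL\,dN(0,V')\le\int\cL\,dN(0,V)$. Since $(Q_n)$ was arbitrary, the risk bound follows.

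Finally, if $Q_n=P$, then $B^\top\Psi B\ge V$ by Lemma \ref{lem:V}. Hence both $B^\top\Psi B$ and $V_n$ converge to $V$, which proves the first two claims. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\epsilon$ as in \eqref{eps}, and use the standard mask of Section \ref{sec:mask}. Let $R=V^{1/2}$. For $z\in\R^p$, we construct laws $Q_{n,z}\in\U_m$ with parameter $\theta_0+Rz/\sqrt n$, whose information about $z$ is at most $(1+O(\epsilon))\Id$.

\emph{Step 1: the main part of the perturbation.} For bounded scalar or vector-valued $g$, define
\[
\|g\|_\omega^2=\sum_{k\ge1}\int_0^{\bar\omega_k}g^*(t)^2\,dt .
\]
Since $\bar\omega_1=1$, $g^*$ is non-increasing and $a_k\le2a_1\bar\omega_k$, we have for scalar $g$
\begin{equation}\label{normcomp}
\mu(g^2)+\sum_{k\ge1}\int_0^{a_k}(g^*)^2\le C\|g\|_\omega^2,\qquad\text{and hence}\qquad\sigma_P(g)\le C\|g\|_\omega
\end{equation}
by \eqref{rio}.

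By \eqref{defV}, $\|R\mu(gs)\|\le\sigma_P(g)$. In the Hilbert space obtained by completing the bounded functions under $\sigma_P$, the map $g\mapsto R\mu(gs)$ is thus represented by $p$ elements whose Gram matrix is at most $\Id$. Approximating these elements, we obtain for any $\eta>0$ a bounded centred $h=(h_1,\ldots,h_p)^\top$ with
\begin{equation}\label{riesz}
\Sigma_P(h)\le(1+\eta)\Id,\qquad|\mu(g\,(Rs)_i)-\langle g,h_i\rangle_P|\le\eta\,\sigma_P(g)\quad\text{for all bounded }g .
\end{equation}

Let $M$ be a large integer. Cut each edge $(i,i+1)$ of $\Z$ independently with probability $\kappa=M^{-1/2}$, which divides $\Z$ into blocks. Let $\gamma_k=\gamma_{-k}$ be the probability that $0$ and $k$ lie in the same block and that this block has at most $M$ sites. Then $\gamma_k=0$ for $|k|\ge M$, and $1-\gamma_k\le|k|\kappa+2/(\kappa M)\to0$ as $M\to\infty$. Define the bounded centred function
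\[
h^M(x)=\sum_{k\in\Z}\gamma_k\,\E_P[h(X_k)\mid X_0=x].
\]
By \eqref{rio}, the Cauchy--Schwarz inequality and \eqref{normcomp},
\begin{align*}
|\langle g,h_i\rangle_P-\mu(gh_i^M)|&\le\|h_i\|_\infty\bigg((1-\gamma_0)\mu(|g|)+8\sum_{k\ge1}(1-\gamma_k)\int_0^{a_k}g^*\bigg)\\
&\le C\|h_i\|_\infty\bigg((1-\gamma_0)^2+\sum_{k\ge1}(1-\gamma_k)^2a_k\bigg)^{1/2}\|g\|_\omega .
\end{align*}
The last bracket tends to zero as $M\to\infty$, because $a$ is summable. Choose first $\eta$ small and then $M$ large. By \eqref{normcomp} and \eqref{riesz}, we can ensure that $\kappa\le\epsilon$, that $\mu(h(h^M)^\top)\le(1+\epsilon)\Id$, and that the centred residual $u=Rs-h^M\in L^2(\mu)^p$ satisfies
\begin{equation}\label{resid}
|\mu(u^\top g)|\le\epsilon\|g\|_\omega\qquad\text{for all bounded }g:\X\to\R^p .
\end{equation}

\emph{Step 2: allocating the run lengths.} The residual need not be small in $L^2(\mu)$. We show that it is small in the weighted norm of Lemma \ref{lem:letters}, for a suitable coupling. For bounded $g:\X\to\R^p$ and $c\in\mathcal C$, let
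\[
F(g,c)=\sum_\ell\ell\,\mu(c_\ell\|g\|^2)-2\mu(u^\top g).
\]
The sum is $\E[\Lambda\|g(X)\|^2]=\sum_k\E[1_{\{\Lambda\ge k\}}\|g(X)\|^2]$. It equals $\|g\|_\omega^2$ when $\Lambda$ and $\|g(X)\|$ are coupled comonotonically. Hence \eqref{resid} gives
\[
\sup_cF(g,c)\ge\|g\|_\omega^2-2\epsilon\|g\|_\omega\ge-\epsilon^2 .
\]
The set $\mathcal C$ is convex, and is compact in the product of the weak topologies of $L^2(\mu)$. Since $\sum_\ell\ell\omega_\ell<\infty$ by \eqref{std}, $F$ is affine and continuous in $c$, and convex and sup-norm continuous in $g$. Sion's minimax theorem \cite{sion} therefore gives $\max_c\inf_gF=\inf_g\max_cF\ge-\epsilon^2$.

Fix a maximiser $c$, and put $b_\infty=\sum_\ell\ell c_\ell$. Taking $g=(u/b_\infty)1_{\{\|u\|\le x\}}$ and letting $x\to\infty$ yields $\mu(\|u\|^2/b_\infty)\le\epsilon^2$. Since $1\le b_D\uparrow b_\infty$, we can fix $D$, independent of $n$, such that
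\begin{equation}\label{cheap}
\mu(\|u\|^2/b_D)\le2\epsilon^2 .
\end{equation}

\emph{Step 3: the alternatives.} Fix $z$, and let $n$ be large. Given the cuts, fill the blocks independently to obtain a stationary process $Y$. A block with $k>M$ sites has law $P^{(k)}$. A block with $k\le M$ sites has the tilted law
\[
\bigg(1+\frac{z^\top\sum_{i=1}^kh(y_i)}{(1-\pi)\sqrt n}\bigg)P^{(k)}(dy).
\]
By the definition of $\gamma_k$, the marginal of $Y$ is $\big(1+z^\top h^M/((1-\pi)\sqrt n)\big)\mu$.

Take $e_n$ from Lemma \ref{lem:dqm} with $t_n=n^{-1/2}$ and $v=Rz$, and set $u_n=e_n-z^\top h^M/\sqrt n$. Then $\|u_n\|_\infty\to0$ and $\sqrt n\,u_n\to z^\top u$ in $L^2(\mu)$. Apply the standard mask to $Y$, with letter laws $(1+\cS_\ell u_n)\nu_\ell$, and call the result $X'$. By Lemmas \ref{lem:mask} and \ref{lem:letters}, its marginal is exactly $(1+e_n)\mu$.

Finally, apply independently to each coordinate the kernel of a maximal coupling of $(1+e_n)\mu$ with $\PP_{\theta_0+Rz/\sqrt n}$. Let $Q_{n,z}$ be the law of the resulting process $X$. Its marginal is $\PP_{\theta_0+Rz/\sqrt n}$, and by Lemma \ref{lem:dqm},
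\begin{equation}\label{same}
\Pr\big((X_1,\ldots,X_n)\ne(X_1',\ldots,X_n')\big)\to0 .
\end{equation}

\emph{Step 4: the alternatives belong to $\U_m$.} We claim that
\begin{equation}\label{alphaY}
\alpha_Y(k)\le\alpha_P(k)+Cn^{-1/2}1_{\{k<2M\}} .
\end{equation}
Let $A\in\sigma(Y_i,i\le0)$ and $B\in\sigma(Y_i,i\ge k)$, and condition on the cuts.

Suppose first that $k\ge2M$. If the block of $0$ reaches site $M$, it is not tilted, and by stationarity of $P$ the law of its part up to site $0$ does not depend on where it ends. So the conditional probability of $A$ depends only on the edges $(i,i+1)$ with $i<M$. Likewise, that of $B$ depends only on the edges with $i\ge k-M$. These two probabilities are independent, so $\Cov(1_A,1_B)$ is the mean of the conditional covariance. The conditional covariance vanishes unless $0$ and $k$ share a block. Such a block is not tilted, and integrating out the other blocks bounds the conditional covariance by $\alpha_P(k)$ in absolute value.

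If $k<2M$, remove the tilt from the blocks containing $0$ and $k$. This changes the law of the whole process by $O(n^{-1/2})$ in total variation. The conditional probabilities of $A$ and $B$ now depend only on the edges with $i<0$ and $i\ge k$ respectively, and the same argument applies. This proves \eqref{alphaY}.

By Lemma \ref{lem:mask}, \eqref{std}, \eqref{eps} and $a_{2M}>0$, we conclude that $Q_{n,z}\in\M(a)$ for large $n$. The sites $1,\ldots,m$ lie in one block and are uncovered with probability at least $1-m(\kappa+\pi)$. Hence $\dtv(Q_{n,z}^{(m)},P^{(m)})\le2m\epsilon+o(1)$, and $Q_{n,z}\in\U_m$ for large $n$.

\emph{Step 5: local asymptotic normality.} Consider the experiment in which one observes all cuts and all lengths $L_j$, the contents of the blocks meeting $\{1,\ldots,n\}$, and the letters of the marks covering one of these sites. The vector $(X_1',\ldots,X_n')$ is a function of this observation that does not depend on $z$. The laws of the cuts and lengths do not depend on $z$, and $u_n=0$ when $z=0$. The likelihood ratio of $z$ against $0$ is therefore
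\[
\prod_{\text{blocks }\mathsf b}\Big(1+\frac{z^\top H_{\mathsf b}}{\sqrt n}\Big)\prod_{\text{marks }j}\big(1+\cS_{L_j}u_n(Z_j)\big),\qquad H_{\mathsf b}=\frac{1_{\{|\mathsf b|\le M\}}}{1-\pi}\sum_{i\in\mathsf b}h(Y_i).
\]
We work under $z=0$. The two boundary blocks and the finitely many relevant marks $j\le0$ contribute $1+o_{\mathrm p}(1)$.

The successive blocks after the first cut are i.i.d., and $\kappa n(1+o_{\mathrm p}(1))$ of them are observed. Their $H_{\mathsf b}$ are bounded and centred. Since $\gamma_k=\sum_{j\le M}\kappa^2(1-\kappa)^{j-1}(j-|k|)_+$, we have
\[
\kappa\,\E[H_{\mathsf b}H_{\mathsf b}^\top]=(1-\pi)^{-2}\mu(h(h^M)^\top).
\]
The marks are i.i.d.\ and independent of the blocks. By Lemma \ref{lem:letters}, the variables $\cS_{L_j}u_n(Z_j)$ are centred and uniformly $o(1)$, and after multiplication by $\sqrt n$ they converge in $L^2$ to $z^\top\cS_{L_j}u(Z_j)$.

Expanding the logarithms, and applying the law of large numbers and the central limit theorem (Anscombe's version for the blocks), we find that the log-likelihood ratio is
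\[
z^\top\Delta_n-\tfrac12z^\top Jz+o_{\mathrm p}(1),\qquad\Delta_n\to_DN(0,J),
\]
where $\Delta_n$ does not depend on $z$, and
\[
J=\frac{\mu(h(h^M)^\top)}{(1-\pi)^2}+\sum_\ell q_\ell\,\nu_\ell\big(\cS_\ell u\,(\cS_\ell u)^\top\big)\le c_\epsilon\Id,\qquad c_\epsilon=\frac{1+\epsilon}{(1-\epsilon)^2}+32\epsilon .
\]
The inequality uses Step 1, Lemma \ref{lem:letters} and \eqref{cheap}. Add to the experiment an independent $N(J'z,J')$ observation, with $J'=c_\epsilon\Id-J$. The same expansion then holds with $c_\epsilon\Id$ in place of $J$.

For such experiments, the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{vdvw} states that all statistics $T_n'$ satisfy
\[
\sup_{\mathcal Z}\liminf_{n\to\infty}\max_{z\in\mathcal Z}\E_{n,z}\,\cL(T_n'-Rz)\ge\int\cL\,dN(0,RR^\top/c_\epsilon),
\]
where $\mathcal Z$ ranges over the finite subsets of $\R^p$. Take $T_n'=\sqrt n(T_n(X_1',\ldots,X_n')-\theta_0)$. By \eqref{same}, the boundedness of $\cL$ and Step 4,
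\[
\liminf_{n\to\infty}\sup_{Q\in\U_m}\E_Q\,\cL\big(\sqrt n(T_n-\theta(Q))\big)\ge\int\cL\,dN(0,V/c_\epsilon).
\]
Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
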